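# On the Sensitivity of the Lasso to Superfluous Predictors under General Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flynn, Hurvich and Simonoff showed that superfluous predictors can raise the smallest prediction loss on the Lasso path. Their theorems require orthonormal predictors, and they evaluate the probability of this deterioration only for a single true predictor. We remove both restrictions. For any design and any number $p_0$ of true predictors whose coefficients have minimal $\ell_1$ norm, the probability of deterioration is one minus an external angle of a polytope, up to a remainder that is exponentially small in the signal to noise ratio. For every design with $p$ columns in general position, the average of this angle over supports and signs is $O(p^{-\lceil p_0/2\rceil})$, and the exponent is best possible. For orthonormal and well-conditioned designs we find the limiting probability as $p\to\infty$ at every noise level. For independent Gaussian predictors we give a finite-sample formula that allows many more predictors than observations. Finally, we show that the expected amount of deterioration is infinite exactly when $p_0\le3$.

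**Keywords:** Lasso, optimal tuning, external angles, high-dimensional data.

## 1. Introduction

Given a response $y\in\mathbb R^n$ and an $n\times p$ matrix of predictors $X$, the Lasso (Tibshirani, 1996) takes $\hat\beta_\lambda$ to minimize
$$\tfrac12\|y-X\beta\|^2+\lambda\|\beta\|_1,\qquad \lambda\ge0 .$$
If $y$ has mean $\mu=X\beta_0$, the prediction loss and its smallest value along the path are
$$L_p(\lambda)=\frac{\|\mu-X\hat\beta_\lambda\|^2}{n},\qquad L_p^*=\min_{\lambda\ge0}L_p(\lambda).$$
No rule for choosing $\lambda$ can do better than $L_p^*$. Suppose that $\beta_0$ has $p_0$ nonzero entries, and let $L_{p_0}^*$ be the optimal loss when only those $p_0$ predictors are supplied. The optimal loss ratio is
$$R=L_p^*/L_{p_0}^*,$$
with $0/0=1$ and $x/0=\infty$ for $x>0$. *Deterioration* is the event $R>1$.

Oracle inequalities bound the loss from above by a multiple of $\sigma^2p_0\log(p)/n$, where $\sigma^2$ is the noise variance (Bickel, Ritov and Tsybakov, 2009). Flynn, Hurvich and Simonoff (2017), hereafter FHS, pointed out that such bounds do not make extra predictors harmless. For $X^TX=I$ and Gaussian noise they proved that $\Pr(R>1)>0$. When also $p_0=1$, they proved that
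$$\Pr(R>1)=\Phi\!\left(\frac{|\beta_1|}{\sigma}\right)-\frac1{2p}\tag{1}$$
and that $E(R)=\infty$. Their evidence that deterioration is likely for $p_0\ge2$, for nonorthogonal predictors or for $p>n$ is numerical.

Much has since been learned about the size of the loss. Bellec (2018) proved lower bounds that extend to data-driven tuning, and van de Geer (2018) gave upper and lower bounds in terms of compatibility constants. Miolane and Montanari (2021) described the estimator uniformly over a range of $\lambda$ for Gaussian designs with $p$ proportional to $n$. Liu (2026) gave conditions under which a Lasso fit can be improved. Results of this kind can imply deterioration in asymptotic regimes where the two losses separate, but they do not evaluate its probability. To our knowledge, (1) is still the only formula for it.

We show that the term $1/(2p)$ in (1) is an external angle of the polytope spanned by the columns of $X$ and their negatives. The corresponding angle governs deterioration for general $X$ and $p_0$, and it is small on average however the predictors are correlated.

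The geometry we use has a long history. Donoho and Tanner (2009) studied $\ell_1$ minimization through the faces of this polytope. The closest precedent for our Lemma 2.2 is due to Oymak and Hassibi (2016), who expressed the low-noise risk of convex denoisers as a mean squared distance to a scaled subdifferential or to its cone. Comparing two optimal losses requires an exact identity for each realization of the noise, and the lemma supplies one.

Section 2 gives the results for general designs. Section 3 sharpens them for orthogonal, correlated and independent Gaussian predictors, and Section 4 discusses their limits. The two appendices contain the proofs.

## 2. Theoretical Results

Let $y=X\beta_0+\varepsilon$, where $X$ is deterministic with columns $x_1,\dots,x_p$ and $\varepsilon\sim N(0,\sigma^2I)$. There is no intercept, and $p$ may exceed $n$. Number the predictors so that the nonzero coefficients are $\beta_1,\dots,\beta_{p_0}$, with $p_0\ge1$, and let $X_0$ consist of the first $p_0$ columns. Write $m=p-p_0$ and $\beta_{\min}=\min_{j\le p_0}|\beta_j|$. Our only standing assumption is
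$$\operatorname{rank}(X_0)=p_0<\operatorname{rank}(X).\tag{2}$$
The inequality says that some added predictor is not a linear combination of the true ones. A requirement of this kind is needed, since duplicating a column changes no fitted value.

**Theorem 2.1.** *For every $X$ and $\beta_0$ satisfying (2) and every $\sigma>0$, we have $\Pr(R>1)>0$.*

This and the later results rest on a lemma that turns the optimal loss into a distance. Call $\pm x_1,\dots,\pm x_p$ the *signed columns*. For $u\in\mathbb R^n$, let $J(u)$ be the set of signed columns $v$ with $v^Tu=\|X^Tu\|_\infty$, and let $K(u)$ be the convex cone that they generate. Thus $K(u)$ is the set of fitted values that the Lasso can pair with the residual $u$. Define
$$N=\{u:\mu\in K(u)\},\qquad \rho(X)=\min_{u\notin N}\operatorname{dist}\big(\mu,K(u)\big).$$

**Lemma 2.2.** *Let $X$ be any matrix and let $\mu=X\beta_0\ne0$. Then $N$ is a closed convex cone, $0<\rho(X)\le\|\mu\|$, and for every value of $\varepsilon$,*
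$$\min\{nL_p^*,\rho(X)^2\}=\min\{\operatorname{dist}(\varepsilon,N)^2,\rho(X)^2\}.\tag{3}$$
*If $\operatorname{rank}(X)=p$, then $\rho(X)=\min_{j\le p_0}|\beta_j|\big/\sqrt{[(X^TX)^{-1}]_{jj}}$.*

The lemma also applies to $X_0$, and we put $\rho=\min\{\rho(X),\rho(X_0)\}$. The relevant signal to noise ratio is $\rho/\sigma$. When $X$ has full column rank, this is the smallest ratio of a true coefficient's magnitude to its least squares standard error in the full model.

To evaluate the probability of deterioration, let $v_j=\operatorname{sgn}(\beta_j)x_j$ and call $F=\{v_1,\dots,v_{p_0}\}$ the *signed support*. Let $W$ be the span of the differences $v_i-v_j$, and let $u_F$ be the projection of $\varepsilon$ on $W^\perp$. Define
$$\gamma=\gamma_F=\Pr\big(F\subseteq J(u_F)\big).$$
This number is at most $1/2$, and it depends neither on $\sigma$ nor on the magnitudes of the coefficients. When $\operatorname{conv}(F)$ is a face of $\operatorname{conv}(\pm x_1,\dots,\pm x_p)$, it is the external angle at that face.

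We call $\beta_0$ *minimal* if no solution of $Xb=\mu$ has smaller $\ell_1$ norm. This is automatic when $\operatorname{rank}(X)=p$.

**Theorem 2.3.** *Suppose that $\beta_0$ is minimal. Let $P_k=\Pr(\chi_k^2<\rho^2/\sigma^2)$, with $P_0=1$. Then*
$$\frac{P_{p_0}+P_{p_0-1}}2-\gamma P_{p_0-1}\;\le\;\Pr(R>1)\;\le\;1-\gamma P_{p_0-1}.\tag{4}$$
*In particular,*
$$\big|\Pr(R>1)-(1-\gamma)\big|\le\Pr\big(\chi^2_{p_0}\ge\rho^2/\sigma^2\big).\tag{5}$$

If $X^TX=I$ and $p_0=1$, then $\rho=|\beta_1|$ and $\gamma=1/(2p)$. The lower bound in (4) is then exactly (1), so it is attained. The remainder in (5) involves $n$ and $p$ only through $\rho$.

For a particular support, $\gamma$ can be close to $1/2$ however large $p$ is. The next theorem shows that no design in general position has many such supports.

**Theorem 2.4.** *Suppose that any $p_0+1$ columns of $X$ are linearly independent. Let $\bar\gamma$ be the average of $\gamma_F$ over all $2^{p_0}\binom p{p_0}$ signed supports of size $p_0$. Then*
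$$\bar\gamma\le U(p,p_0):=\min\left\{\frac1{2(m+1)},\ \left(\frac{p_0}{2(m+1)}\right)^{\lceil p_0/2\rceil}\right\},$$
*with equality when $p_0=1$. Conversely, for each $p_0$ there is a $c>0$ such that, for all large $p$, some nonsingular $p\times p$ design with unit-length columns has $\bar\gamma\ge c\,p^{-\lceil p_0/2\rceil}$.*

The order of the upper bound can also be read from the random projection formula of Affentranger and Schneider (1992) together with McMullen's (1970) upper bound theorem. Our direct proof adapts the counting idea of Seidel (1995). The statistical consequence is the following.

**Corollary 2.5.** *Let $\beta_0$ be random and independent of $\varepsilon$, with a uniformly distributed signed support of size $p_0<p$.*

*(i) If $\operatorname{rank}(X)=p$ and each nonzero coefficient is at least $\tau$ times its least squares standard error in magnitude, then*
$$\Pr(R>1)\ge1-U(p,p_0)-\Pr(\chi^2_{p_0}\ge\tau^2).$$

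*(ii) If $p>n>p_0$, any $n$ columns of $X$ are linearly independent, and the nonzero coefficients have a joint density given the support, then*
$$\liminf_{\sigma\to0}\Pr(R>1)\ge1-U(p,p_0)-2^{-(n-p_0+1)/2}.$$

Neither part restricts the correlations or the scaling of the columns, and part (ii) does not assume minimality. Lemma 2.2 also determines which moments of the amount of deterioration exist.

**Theorem 2.6.** *For every $X$ and $\beta_0$ satisfying (2), every $\sigma>0$ and every $q>0$,*
$$E(R^q)<\infty\quad\text{if and only if}\quad q<(p_0-1)/2 .$$
*In particular, $E(R)=\infty$ exactly when $p_0\le3$.*

**Example.** Take any 100 linearly independent predictors, and choose six of them at random, with random signs, to be the true ones. Suppose that each true coefficient is at least five standard errors from zero. By Corollary 2.5, deterioration has probability at least $0.9996$. Table 1 gives the high-signal guarantee for other dimensions.

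*Table 1. The lower bound $1-U(p,p_0)$, rounded down. It applies as $\tau\to\infty$ to every design of full column rank.*

| | $p=10$ | $p=20$ | $p=50$ | $p=100$ |
|---|---|---|---|---|
| $p_0=1$ | 0.9500 | 0.9750 | 0.9900 | 0.9950 |
| $p_0=2$ | 0.9444 | 0.9736 | 0.9897 | 0.9949 |
| $p_0=3$ | 0.9648 | 0.9930 | 0.9990 | 0.9997 |
| $p_0=6$ | 0.9000 | 0.9920 | 0.9997 | 0.9999 |

## 3. Particular Designs

With more structure in the design, no averaging over supports is needed, so $\beta_0$ is deterministic in this section. Let
$$\pi_0=\Pr\big(nL_{p_0}^*=\|\mu\|^2\big)$$
be the probability that the zero fit is already optimal on the true predictors. Every Lasso path contains the zero fit, so $\Pr(R>1)\le1-\pi_0$. With $\phi$ the standard normal density, define
$$\psi(m,t)=\int_0^\infty\big(2\Phi(x/\sqrt t)-1\big)^m\phi(x)\,dx .$$

### 3.1 Orthogonal Predictors

If $X^TX=I$, then $\rho=\beta_{\min}$ and $\gamma=\psi(m,p_0)$. This is the external angle of the regular cross-polytope (Betke and Henk, 1993). For fixed $p_0$ it has order $p^{-p_0}(\log p)^{(p_0-1)/2}$ (Böröczky and Henk, 1999). Theorem 2.3 therefore settles the high-signal case. The next result covers every signal strength.

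**Theorem 3.1.** *If $X^TX=I$, then for all $1\le p_0<p\le n$,*
$$\Phi\!\left(\frac{\beta_{\min}}\sigma\right)-\frac{p_0}p\;\le\;1-\pi_0-\frac{p_0}p\;\le\;\Pr(R>1)\;\le\;1-\pi_0 .\tag{6}$$
*If $p\to\infty$ with $\sigma$ and the nonzero coefficients fixed, then*
$$\Pr(R>1)=1-\pi_0-\frac{p_0}{2p}+o(1/p).\tag{7}$$

This proves, for all $p_0$, the behavior that FHS inferred from simulations when $p_0=2$. For $p_0\ge2$, the term $p_0/(2p)$ is of larger order than $\psi(m,p_0)$. It comes from samples in which one true coefficient is so badly overestimated that the best fit discards all the others.

One numerical discrepancy should be noted. For $p=3$, $(\beta_1,\beta_2)=(3,1)$ and $\sigma=0.5$, we have $\gamma=\arctan(2^{-1/2})/\pi$, and (4) places $\Pr(R>1)$ between $0.72$ and $0.82$. The simulated value $0.4001$ in Appendix B of the arXiv version of FHS is incompatible with this interval.

### 3.2 Correlated Predictors

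The limit $1-\pi_0$ does not depend on orthogonality.

**Theorem 3.2.** *Suppose that the eigenvalues of $X^TX$ lie in $[\kappa_-,\kappa_+]$, where $\kappa_->0$. Then*
$$\Pr(R>1)\ge1-\psi\big(m,\,p_0\kappa_-/\kappa_+\big)-\Pr\big(\chi^2_{p_0}\ge\kappa_-\beta_{\min}^2/\sigma^2\big).$$
*If $p\to\infty$ with $\kappa_\pm$, $\sigma$, $X_0^TX_0$ and the nonzero coefficients fixed, then $nL_p^*\to\|\mu\|^2$ in probability and $\Pr(R>1)\to1-\pi_0$.*

### 3.3 Independent Predictors

Now let $X$ have independent $N(0,1/n)$ entries and be independent of $\varepsilon$. Probabilities refer to both $X$ and $\varepsilon$. The orthonormal answer reappears, even when $p$ is far larger than $n$.

**Theorem 3.3.** *Let $1\le p_0<\min(n,p)$.*

*(i) If $p\le n$, then $\Pr(R\le1)\to\psi(m,p_0)$ as $\sigma\to0$. If $p>n$, every limit point lies between $\psi(m,p_0)$ and $\psi(m,p_0)+2^{-(n-p_0+1)/2}$.*

*(ii) There are absolute constants $c,C>0$ such that, if $p_0\log(e+p/n)\le cn$, then for every $\sigma>0$,*
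$$\big|\Pr(R>1)-\big(1-\psi(m,p_0)\big)\big|\le\Pr\big(\chi^2_{p_0}\ge c\beta_{\min}^2/\sigma^2\big)+Ce^{-cn}.$$

The signal strength needed in (ii) does not grow with $p$. The agreement with the orthonormal case reflects a known correspondence between the angles of Gaussian and regular polytopes; see Godland, Kabluchko and Zaporozhets (2020).

## 4. Discussion

At high signal strength, and for minimal $\beta_0$, superfluous predictors almost never help the optimally tuned Lasso. They either leave its loss unchanged or raise it, and the chance of the first outcome is an external angle. Such angles are small on average, so deterioration is typical well beyond the orthonormal setting.

Three limitations remain. First, (5) is uninformative when $\rho/\sigma$ is small, as it may be under near collinearity. Our results for weak signals need the further structure of Sections 3.1 and 3.2. Second, although Lemma 2.2 is deterministic, the probability calculations use Gaussian noise. Third, on the event $R>1$ every tuning rule applied to all $p$ predictors loses to the optimally tuned Lasso on the true predictors, but this does not compare two cross-validated fits. We leave that comparison open.

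## Appendix A. Technical Results

Let $V$ and $V_0$ be the column spaces of $X$ and $X_0$. For $\nu\in V$, put $\|\nu\|_X=\min\{\|b\|_1:Xb=\nu\}$, so that $u^T\nu\le\|X^Tu\|_\infty\|\nu\|_X$ for all $u$.

**Lemma A.1.** *Let $\nu=Xb$ with $\|b\|_1=\|\nu\|_X$. The following are equivalent:*

*(a) $\nu\in K(u)$;*

*(b) $u^T\nu=\|X^Tu\|_\infty\|\nu\|_X$;*

*(c) $\operatorname{sgn}(b_j)x_j\in J(u)$ whenever $b_j\ne0$.*

*Moreover, $\nu$ is the Lasso fit for some $\lambda\ge0$ if and only if $\nu\in K(y-\nu)$.*

*Proof.* If $\nu=\sum_{v\in J(u)}a_vv$ with $a_v\ge0$, then $u^T\nu=\|X^Tu\|_\infty\sum a_v\ge\|X^Tu\|_\infty\|\nu\|_X$. So (a) implies (b). Under (b), equality must hold in every term of $\sum_jb_jx_j^Tu\le\|X^Tu\|_\infty\|b\|_1$, which gives (c). Clearly (c) implies (a).

A vector $b'$ solves the Lasso problem exactly when $u=y-Xb'$ satisfies $\|X^Tu\|_\infty\le\lambda$ and $x_j^Tu=\lambda\operatorname{sgn}(b'_j)$ for all $b'_j\ne0$. These conditions imply $Xb'\in K(u)$. Conversely, if $\nu\in K(u)$ with $u=y-\nu$, a representation of $\nu$ in that cone satisfies them with $\lambda=\|X^Tu\|_\infty$. ∎

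By (b) the set of fits is closed, so the minimum defining $L_p^*$ is attained.

*Proof of Lemma 2.2.* By Lemma A.1, $N=\{u:\|X^Tu\|_\infty\|\mu\|_X\le u^T\mu\}$. This is a closed convex cone that contains $V^\perp$ and does not contain $-\mu$. There are finitely many cones $K(u)$, and each is closed and contains zero. Hence $0<\rho(X)\le\|\mu\|$. Write $d=\operatorname{dist}(\varepsilon,N)$.

Suppose that $nL_p^*<\rho(X)^2$. Let $\nu$ be an optimal fit and $u=y-\nu$. Since $\nu\in K(u)$ and $\|\nu-\mu\|<\rho(X)$, we have $u\in N$. Thus $d^2\le\|\varepsilon-u\|^2=nL_p^*$.

Suppose next that $d<\rho(X)$. Let $u$ be the projection of $\varepsilon$ on $N$, and put $r=\varepsilon-u$ and $\nu=\mu+r$. Projection on a cone gives $u^Tr=0$ and $w^Tr\le0$ for all $w\in N$. In particular $r\in V$. By linear programming duality there is a $w$ with $\|X^Tw\|_\infty=1$ and $w^T\nu=\|\nu\|_X$. Then $\nu\in K(w)$ and $\|\nu-\mu\|<\rho(X)$, so $w\in N$. Therefore
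$$\|\nu\|_X=w^T\mu+w^Tr\le\|\mu\|_X ,$$
and
$$u^T\nu=u^T\mu=\|X^Tu\|_\infty\|\mu\|_X\ge\|X^Tu\|_\infty\|\nu\|_X .$$
Hence $\nu\in K(u)$. As $u=y-\nu$, the vector $\nu$ is a Lasso fit, and $nL_p^*\le d^2$. The two implications together prove (3).

If $\operatorname{rank}(X)=p$, then $X^Tu$ ranges over all of $\mathbb R^p$. The union of the cones $K(u)$ that miss $\mu$ is then $\{Xb:b_j\beta_j\le0\text{ for some }j\le p_0\}$. The distance from $\mu$ to the $j$th of these half-spaces of $V$ is $|\beta_j|/\sqrt{[(X^TX)^{-1}]_{jj}}$. ∎

The remaining proofs use the following decomposition. Let $\theta$ be the unit vector in $V_0\cap W^\perp$ for which the common value $a=\theta^Tv_j$ is positive. Write
$$\varepsilon=\varepsilon_W+g\theta+\varepsilon_\perp,\qquad\varepsilon_W\in W,\quad\varepsilon_\perp\in V_0^\perp .$$
The three terms are independent, $\|\varepsilon_W\|^2\sim\sigma^2\chi^2_{p_0-1}$, and $u_F=g\theta+\varepsilon_\perp$. By Lemma A.1(c), the cone $N$ for the design $X_0$ is $N_0=\{t\theta:t\ge0\}+V_0^\perp$. So $d_0=\operatorname{dist}(\varepsilon,N_0)$ satisfies
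$$d_0^2=\|\varepsilon_W\|^2+\min(g,0)^2.\tag{8}$$
We keep the notation $d=\operatorname{dist}(\varepsilon,N)$. The event defining $\gamma$ is
$$A_F=\{F\subseteq J(u_F)\}=\Big\{\max_{j>p_0}|g\,x_j^T\theta+x_j^T\varepsilon_\perp|\le ag\Big\}.\tag{9}$$

*Proof of Theorem 2.1.* By (2) there is a nonzero $u_1\in V\cap V_0^\perp$. It has $u_1^T\mu=0$ and $X^Tu_1\ne0$, so $u_1\notin N$. Choose $0<\eta<\rho$ with $3\eta\le\operatorname{dist}(u_1,N)$. The event $H=\{g>0,\ \|u_F-u_1\|<\eta\}$ has positive probability and is independent of $\varepsilon_W$. On $H\cap\{\|\varepsilon_W\|<\eta\}$ we have $d>\eta$ and $d_0=\|\varepsilon_W\|$. On this event, which has positive probability, Lemma 2.2 gives
$$R\ge\eta^2/\|\varepsilon_W\|^2>1.\tag{10}$$
∎

**Lemma A.2.** *If $\beta_0$ is minimal, then $d\ge d_0$, and the events $\{d=d_0\}$ and $A_F$ agree almost surely. If $\beta_0$ is not minimal, then $\gamma=0$.*

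*Proof.* For minimal $\beta_0$, Lemma A.1(c) gives $N=\{u:F\subseteq J(u)\}\subseteq N_0$. Hence $d\ge d_0$, with equality exactly when the projection $\max(g,0)\theta+\varepsilon_\perp$ of $\varepsilon$ on $N_0$ lies in $N$. When $g>0$ this is the event $A_F$. When $g<0$ it requires $X^T\varepsilon_\perp=0$, which has probability zero by (2), and $A_F$ fails as well.

If $\gamma>0$, then $A_F$ occurs for some $\varepsilon$ with $g>0$. For that $\varepsilon$ we have $u_F^T\mu=\|X^Tu_F\|_\infty\|\beta_0\|_1>0$. This forces $\|\beta_0\|_1\le\|\mu\|_X$, so $\beta_0$ is minimal. ∎

*Proof of Theorem 2.3.* On $D=\{d_0<\rho\}$, Lemma 2.2 gives $nL_{p_0}^*=d_0^2$. By Lemmas 2.2 and A.2, almost surely $R=1$ on $D\cap A_F$ and $R>1$ on $D\setminus A_F$. From (8) and independence,
$$\Pr(D)=\tfrac12(P_{p_0}+P_{p_0-1}),\qquad\Pr(D\cap A_F)=\gamma P_{p_0-1}.$$
This proves (4). Inequality (5) follows because $P_{p_0}\le P_{p_0-1}\le1$. ∎

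For Theorem 2.4 we use the conic Gauss–Bonnet relation (Amelunxen and Lotz, 2017, Corollary 4.4). It states that, for a polyhedral cone that is not a subspace, the projection of a standard Gaussian vector lies in the relative interior of an even-dimensional face with probability $1/2$. Consequently, the faces of any one dimension together receive probability at most $1/2$.

*Proof of Theorem 2.4.* For a signed column $v\notin F$, the independence assumption gives $v-v_1\notin W$. Hence $J(u_F)=F$ almost surely on $A_F$. If $p_0=1$, then $u_F=\varepsilon$, so the $2p$ events $A_F$ partition the sample space up to null sets and $\bar\gamma=1/(2p)$.

Let $p_0\ge2$. For each $F$, write $\varepsilon-u_F=\sum_{v\in F}h_vv$ with $\sum_v h_v=0$. The vector $h$ is centered Gaussian, is independent of $A_F$, and almost surely has no zero coordinate. If $T_F$ counts its positive coordinates, then $T_F$ and $p_0-T_F$ have the same law.

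Fix a signed support $G$ of size $k$, where $1\le k<p_0$. For $F\supset G$ define
$$B_{G,F}=\{J(u_F)=F\}\cap\{h_v>0\text{ for all }v\in F\setminus G\},$$
and let $N_G$ be the polyhedral cone $\{u:G\subseteq J(u)\}$. On $B_{G,F}$ we have $u_F\in N_G$ and $u_F^T(\varepsilon-u_F)=0$. Also, for every $u\in N_G$,
$$u^T(\varepsilon-u_F)=\sum_{v\in F\setminus G}h_v\big(v^Tu-\|X^Tu\|_\infty\big)\le0 .$$
So $u_F$ is the projection of $\varepsilon$ on $N_G$. That projection determines $F=J(u_F)$, and therefore the events $B_{G,F}$ are disjoint as $F$ varies.

On $B_{G,F}$ the projection lies in the relative interior of the face $\{u:F\subseteq J(u)\}$. This face contains a neighborhood of $u_F$ in $W^\perp$ and has dimension $n-p_0+1$. Moreover $-u_F\notin N_G$, so $N_G$ is not a subspace if any $B_{G,F}$ is nonempty. The Gauss–Bonnet relation gives $\sum_{F\supset G}\Pr(B_{G,F})\le1/2$. Summing over $G$,
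$$\sum_F\gamma_F\,E\binom{T_F}{p_0-k}\le2^{k-1}\binom pk .$$
For $k=p_0-1$ the expectation is $p_0/2$, which gives $\bar\gamma\le1/(2(m+1))$. For $k=\lfloor p_0/2\rfloor$ the expectation is at least $\Pr(T_F\ge\lceil p_0/2\rceil)\ge1/2$, which gives
$$\bar\gamma\le\frac{2^k\binom pk}{2^{p_0}\binom p{p_0}}=\prod_{i=k+1}^{p_0}\frac i{2(p-i+1)}\le\left(\frac{p_0}{2(m+1)}\right)^{\lceil p_0/2\rceil}.$$

For the converse we may assume $p_0\ge2$, and we use the classical trigonometric construction of cyclic polytopes. Let $k=\lfloor p_0/2\rfloor$ and
$$x(t)=k^{-1/2}(\cos t,\sin t,\dots,\cos kt,\sin kt,0,\dots,0)^T\in\mathbb R^p .$$
Put $p'=p$ if $p_0$ is even and $p'=p-1$ otherwise. Take $x_j=x(t_j)$ for $0<t_1<\dots<t_{p'}<\delta$. If $p_0$ is odd, let $x_p$ be the $(2k+1)$th coordinate vector.

Choose any $k$ of the pairs $(t_1,t_2),(t_3,t_4),\dots$. Let $F$ consist of the corresponding $2k$ columns, together with $x_p$ if $p_0$ is odd. Let $Q(t)$ be the product of $\sin((t-t_i)/2)$ over the $2k$ chosen points. For small $\delta$, this trigonometric polynomial of degree $k$ vanishes at the chosen points and is positive at the other $t_j$. As $\delta\to0$, its constant term $Q_0$ tends to the mean of $\sin^{2k}(t/2)$ over a period, while $\max_jQ(t_j)\to0$. Fix $\delta$ so that $\max_jQ(t_j)<Q_0$ for every choice of pairs.

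Write $1-Q(t)/Q_0=w^Tx(t)$ with $w$ supported on the first $2k$ coordinates, and add $x_p$ to $w$ if $p_0$ is odd. Then $w^Tx_j=1$ on $F$ and $0<w^Tx_j<1$ for the other columns. Any $2k$ distinct points of the curve are affinely independent, by the Vandermonde determinant. As $F$ lies in the hyperplane $w^Tx=1$, it is a basis of the first $p_0$ coordinates, which contain all the columns. Thus $\theta=w/\|w\|$, and $J(u_F)=F$ whenever $g>0$.

Now approximate this matrix by nonsingular matrices with unit-length columns. For fixed $\varepsilon$, the vector $u_F$ varies continuously and the strict inequalities defining $J(u_F)=F$ persist. By Fatou's lemma, a close enough approximation has $\gamma_F\ge1/3$ for all $\binom{\lfloor p'/2\rfloor}{k}$ choices of $F$. Hence $\bar\gamma\ge c\,p^{k-p_0}$ for large $p$. ∎

One more lemma handles coefficient vectors that are not minimal.

**Lemma A.3.** *Let $p>n>p_0$, and let any $n$ columns of $X$ be linearly independent. Suppose that every set of at most $n-1$ columns whose span contains $\mu$ includes all the true predictors. If $\beta_0$ is not minimal, then*
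$$\limsup_{\sigma\to0}\Pr(R\le1)\le2^{-(n-p_0+1)/2}.$$

*Proof.* Let $b$ be a minimum $\ell_1$ norm solution of $Xb=\mu$. If $b$ had fewer than $n$ nonzero entries, its support would contain that of $\beta_0$, and linear independence would give $b=\beta_0$. So the columns used by $b$ span $\mathbb R^n$. By Lemma A.1(c), $N$ lies in a ray $\{tw:t\ge0\}$ with $\|w\|=1$. Since $d_0^2\le\|\varepsilon\|^2-\|\varepsilon_\perp\|^2$,
$$d^2-d_0^2\ge\|\varepsilon_\perp\|^2-\max(w^T\varepsilon,0)^2 .$$
Let $\varepsilon'$ be the projection of $\varepsilon$ on $(V_0+\mathbb Rw)^\perp$, a space of dimension at least $n-p_0-1$. Outside a null set, $d\le d_0$ implies $w^T\varepsilon\ge\|\varepsilon'\|$. These two variables are independent, and $\Phi(-x)\le\frac12e^{-x^2/2}$ for $x\ge0$. Hence
$$\Pr(d\le d_0)\le\tfrac12E\exp\big(-\|\varepsilon'\|^2/(2\sigma^2)\big)\le2^{-(n-p_0+1)/2}.$$
By Lemma 2.2, $R>1$ whenever $d_0<\min(d,\rho)$, and $\Pr(d_0\ge\rho)\to0$. ∎

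*Proof of Corollary 2.5.* For (i), we have $\rho/\sigma\ge\tau$. Average (5) over $\beta_0$ and apply Theorem 2.4.

For (ii), a set of at most $n-1$ columns that omits a true predictor has a span that meets $V_0$ in a proper subspace. So the spanning hypothesis of Lemma A.3 holds almost surely. By that lemma and Theorem 2.3,
$$\limsup_{\sigma\to0}\Pr(R\le1\mid\beta_0)\le\gamma_F+2^{-(n-p_0+1)/2}$$
almost surely. The reverse Fatou lemma and Theorem 2.4 finish the proof. ∎

*Proof of Theorem 2.6.* If $p_0=1$, then $\varepsilon_W=0$, and (10) shows that $R=\infty$ with positive probability. Let $p_0\ge2$. By (10),
$$E(R^q)\ge\eta^{2q}\Pr(H)\,E\big(\|\varepsilon_W\|^{-2q};\ \|\varepsilon_W\|<\eta\big).$$
In the other direction, $nL_p^*\le\|\mu\|^2$, so (3) and (8) give $R\le\|\mu\|^2/\min(\|\varepsilon_W\|^2,\rho^2)$. Finally, $\|x\|^{-2q}$ is integrable near the origin of $\mathbb R^{p_0-1}$ exactly when $2q<p_0-1$. ∎

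## Appendix B. Deterioration under Particular Designs

*Proof of Theorem 3.1.* Rescale and change signs so that $\sigma=1$ and $\beta_1,\dots,\beta_{p_0}>0$. Let $\xi=X^T\varepsilon$ and $z=\beta_0+\xi$. The Lasso soft-thresholds $z$, so
$$nL_p(\lambda)=nL_{p_0}(\lambda)+\sum_{j>p_0}(|z_j|-\lambda)_+^2 .$$
Let $M=\max_{j>p_0}|\xi_j|$, and let $\Lambda$ be the supremum of the minimizers of $L_{p_0}$. These variables are independent, and $R=1$ exactly when $\Lambda\ge M$. Also, $\Lambda=\infty$ exactly when the zero fit is optimal. Thus
$$\Pr(R>1)=1-\pi_0-\Pr(M\le\Lambda<\infty).\tag{11}$$
For the rest of this proof, the indices $i$ and $j$ run over the true predictors.

Suppose that $0<\Lambda<\infty$. Then $I=\{j:|z_j|\ge\Lambda\}$ is nonempty. Just to the left of $\Lambda$, the function $nL_{p_0}(\lambda)$ equals $\sum_{j\in I}(\lambda-\operatorname{sgn}(z_j)\xi_j)^2$ plus a constant. Its left derivative at $\Lambda$ is nonpositive, so
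$$\Lambda\le\max_j|\xi_j|.\tag{12}$$
By exchangeability of the coordinates of $\xi$, the last term in (11) is at most $p_0/p$.

If the $z_j$ of largest magnitude is positive, a threshold just below it improves on the zero fit. Given all the magnitudes, $z_j$ is negative with probability $(1+e^{2\beta_j|z_j|})^{-1}$. Fix $i$ with $\beta_i=\beta_{\min}$. The coordinate of largest magnitude has $\beta_j|z_j|\ge\beta_i|z_i|$, and so
$$\pi_0\le E\big(1+e^{2\beta_i|z_i|}\big)^{-1}=\Pr(z_i<0)=\Phi(-\beta_{\min}).$$
This proves (6).

For (7), we first show that $f(t)=\Pr(t\le\Lambda<\infty)$ satisfies $f(t)\sim p_0\Phi(-t)$ as $t\to\infty$. Let $t>\|\beta_0\|$ and suppose that $t\le\Lambda<\infty$. By (12), some $|\xi_j|\ge t$. The fit at $\Lambda$ beats the zero fit, so it has a positive coefficient, and hence some $\xi_i>t-\|\beta_0\|>0$. Therefore either some $\xi_j\ge t$, or $\xi_j\le-t$ and $\xi_i>t-\|\beta_0\|$ for two distinct indices. This gives
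$$f(t)\le p_0\Phi(-t)+p_0^2\,\Phi(-t)\,\Phi(\|\beta_0\|-t).$$

Conversely, consider the $p_0$ disjoint events
$$\{\xi_j\ge t,\ \ |z_i|<t-\|\beta_0\|\text{ for all }i\ne j\},$$
each of probability $(1-o(1))\Phi(-t)$. On the $j$th event, any $\lambda<t-\|\beta_0\|$ leaves an error larger than $\|\beta_0\|$ in coordinate $j$, so it is worse than the zero fit. Every other $\lambda$ sets the remaining coefficients to zero, and the error in coordinate $j$ vanishes only at $\lambda=\xi_j$. Hence $\Lambda=\xi_j\ge t$, which proves the asymptotic formula for $f$.

The last term in (11) is $Ef(M)$. The variable $2\Phi(-M)$ is the minimum of $m$ independent uniforms, so $E\Phi(-M)=1/(2(m+1))$. For each fixed $t$, $\Pr(M\le t)$ is exponentially small in $m$. It follows that $Ef(M)\sim p_0/(2p)$. ∎

The next proof uses Anderson's (1955) inequality: translating a centered Gaussian vector cannot increase its probability of lying in a symmetric convex set. In particular, a Gaussian vector in $\mathbb R^k$ with any mean and with covariance at least $s^2I$ lies in $[-x,x]^k$ with probability at most $(2\Phi(x/s)-1)^k$.

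*Proof of Theorem 3.2.* The covariance of $(x_j^T\varepsilon_\perp)_{j>p_0}$ is $\sigma^2$ times a Schur complement of $X^TX$, so it is at least $\sigma^2\kappa_-I$. Also,
$$a\le\Big\|p_0^{-1}\sum_jv_j\Big\|\le\sqrt{\kappa_+/p_0}.$$
Conditioning on $g$ in (9) and applying Anderson's inequality gives $\gamma\le\psi(m,p_0\kappa_-/\kappa_+)$. Each step is an equality when $X^TX=I$ and $\kappa_\pm=1$. Since $\rho\ge\beta_{\min}\sqrt{\kappa_-}$, the first claim follows from (5).

For the second claim, let $Xb$ be an optimal fit and $r=Xb-\mu$, so that $\|r\|\le\|\mu\|$. If $b_j\ne0$, then $|x_j^T(\varepsilon-r)|=\|X^T(\varepsilon-r)\|_\infty$, and hence
$$|x_j^T\varepsilon|\ge\|X^T\varepsilon\|_\infty-2\sqrt{\kappa_+}\,\|\mu\| .$$
The right side tends to infinity in probability, again by Anderson's inequality. So, for each fixed $t$, the support of $b$ lies in $I_t=\{j:|x_j^T\varepsilon|\ge t\}$ with probability tending to one.

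Put $S_t^2=\sum_{j\in I_t}(x_j^T\mu)^2$. On that event, $\mu^TXb\le S_t\|Xb\|/\sqrt{\kappa_-}$, and so $\|r\|^2\ge\|\mu\|^2-S_t^2/\kappa_-$. Moreover,
$$E(S_t^2)\le2\kappa_+\|\mu\|^2\,\Phi\big(-t/(\sigma\sqrt{\kappa_+})\big).$$
Letting $p\to\infty$ and then $t\to\infty$ shows that $nL_p^*\to\|\mu\|^2$ in probability. The law of $nL_{p_0}^*$ does not change with $p$. Therefore $\Pr(R>1)\to\Pr(nL_{p_0}^*<\|\mu\|^2)=1-\pi_0$. ∎

The last proof uses two standard facts about matrices with independent $N(0,1/n)$ entries. Subscripted constants are positive and absolute.

- If $p\le n/2$, the smallest singular value of $X$ is at least $1/4$ with probability at least $1-e^{-c_1n}$ (Davidson and Szarek, 2001, Theorem II.13).
- If $1\le k\le p$ and $k\log(ep/k)\le c_2n$, then with probability at least $1-2e^{-c_1n}$,
$$\tfrac12\|h\|\le\|Xh\|\le2\|h\|\quad\text{for all }h\text{ with at most }k\text{ nonzero entries}\tag{13}$$
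(Foucart and Rauhut, 2013, Theorem 9.2).

The stability argument in part (ii) is in the spirit of Wojtaszczyk (2010).

*Proof of Theorem 3.3.* The mean $\bar v$ of $v_1,\dots,v_{p_0}$ is $N(0,I/(np_0))$ and is independent of their differences. Thus $\bar v$, $u_F$ and the superfluous columns are mutually independent. Since $A_F=\{\bar v^Tu_F\ge\max_{j>p_0}|x_j^Tu_F|\}$, conditioning on $u_F$ gives
$$\Pr(A_F)=E(\gamma)=\psi(m,p_0).\tag{14}$$

*Part (i).* Condition on $X$. If $\beta_0$ is minimal, as it almost surely is when $p\le n$, then $\Pr(R\le1\mid X)\to\gamma$ by Theorem 2.3. Otherwise $\gamma=0$ by Lemma A.2, and we apply Lemma A.3. Its hypotheses hold almost surely, because $\mu$ has a density given all the columns other than any one true predictor. Now integrate over $X$ using Fatou's lemma in both directions, and apply (14).

*Part (ii).* We will construct an event $\Omega$ of probability at least $1-Ce^{-cn}$ on which the following hold.

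(a) The vector $\beta_0$ is minimal, and $\rho(X_0)\ge\beta_{\min}/C_1$.

(b) Every Lasso solution $b$ with $\|Xb-\mu\|\le d_0$ satisfies $\|b-\beta_0\|\le C_1\|Xb-\mu\|$.

Granting this, work on $\Omega\cap\{d_0<\beta_{\min}/C_1\}$, where $nL_{p_0}^*=d_0^2$. If $R\le1$, then by (b) an optimal solution has the correct signs on the true support. Its residual therefore lies in $N$, so $d\le d_0$, and $A_F$ holds almost surely by Lemma A.2.

Conversely, suppose that $A_F$ holds. The proof of Lemma 2.2 shows that $y-u_F$ is an optimal fit for $X_0$. Since $\|X^Tu_F\|_\infty=\|X_0^Tu_F\|_\infty$, it is also a fit for $X$, so $R\le1$. Thus $\{R\le1\}$ and $A_F$ agree almost surely on the event considered. Part (ii) then follows from (8) and (14).

It remains to construct $\Omega$. If $p\le n/2$, the singular value bound gives (a) and (b) for any $C_1\ge4$. Suppose that $p>n/2$. Put $\ell=\log(e+p/n)$ and $k=\lfloor c_3n/\ell\rfloor$, with $c_3$ small enough for (13) to apply. Taking $c$ small ensures that $k\ge400p_0$.

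Split any $h\in\mathbb R^p$ into blocks of $k$ entries in decreasing order of magnitude. The norms of the blocks after the first sum to at most $\|h\|_1/\sqrt k$, so (13) gives $\|h\|\le2\|Xh\|+5\|h\|_1/\sqrt k$. For $h=b-\beta_0$ we also have $\|h\|_1\le2\sqrt{p_0}\,\|h\|+\|b\|_1-\|\beta_0\|_1$. Hence, for every $b$,
$$\|b-\beta_0\|\le4\|Xb-\mu\|+\frac{10}{\sqrt k}\big(\|b\|_1-\|\beta_0\|_1\big).\tag{15}$$
This shows that $\beta_0$ is minimal, and (13) gives $\rho(X_0)\ge\beta_{\min}/2$. So (a) holds.

For (b), we show that an accurate fit requires a large penalty. Condition on $\varepsilon$ and let $\omega=\varepsilon/\|\varepsilon\|$. Form $n'=\lceil n/2\rceil$ disjoint groups of $\lfloor p/n'\rfloor$ columns. From each group take the signed column with the largest inner product with $\omega$, and let $w$ be the average of these $n'$ vectors.

The variable $\sqrt n\,\omega^Tw$ is an average of $n'$ independent maxima, each of $\lfloor p/n'\rfloor$ absolute standard normals. Its mean is at least $2c_4\sqrt\ell$, and it is an $(n')^{-1/2}$-Lipschitz function of those normals. The component of $w$ orthogonal to $\omega$ is unaffected by the selection, so its squared length is distributed as $\chi^2_{n-1}/(nn')$. By Gaussian concentration, outside an event of exponentially small probability in $n$,
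$$\omega^Tw\ge c_4\sqrt{\ell/n},\qquad\|w\|\le\omega^Tw+2/\sqrt n\le C_2\,\omega^Tw .$$
By (8), $d_0^2/\sigma^2$ is bounded by a $\chi^2_{p_0}$ variable, and $p_0\le cn$. For small $c$, therefore, $d_0\le\|\varepsilon\|/(2C_2)$ outside another event of exponentially small probability. Let $\Omega$ be the event that these bounds and (13) all hold.

On $\Omega$, let $b$ be a Lasso solution whose error $r=Xb-\mu$ has $\|r\|\le d_0$, and let $u=\varepsilon-r$ be its residual. Then
$$\|X^Tu\|_\infty\ge w^Tu\ge\tfrac12\|\varepsilon\|\,\omega^Tw\ge\tfrac12c_4\|\varepsilon\|\sqrt{\ell/n}.$$
The optimality conditions give $u^TXb=\|X^Tu\|_\infty\|b\|_1$, and so
$$\|X^Tu\|_\infty\big(\|b\|_1-\|\beta_0\|_1\big)\le u^Tr\le\|\varepsilon\|\,\|r\| .$$
Thus $\|b\|_1-\|\beta_0\|_1\le C_3\sqrt k\,\|r\|$. Substituting in (15) proves (b) with $C_1=4+10C_3$. ∎
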